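# A Finite-Sample Degrees-of-Freedom Correction for Worst-Case Sign Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a sign test would be exact if $p$ nuisance coefficients were known. Searching for their least favourable value keeps the test valid, but charges $p+\nu$ degrees of freedom for testing $\nu$ restrictions. We show that under sign-symmetric errors, $\nu$ suffice. With independent half-normal weights on the scores, the worst-case statistic is stochastically no larger than $\chi^2_\nu$. This holds for every design, sample size and number of nuisance coefficients, with unrestricted heterogeneity and no moment conditions. The proof uses Gromov's waist inequality. Without weights, the same bound holds uniformly over the errors when the dimension is fixed and leverage vanishes, and the test has the local power of the efficient Wald test based on least absolute deviations. As an application, we obtain tests for the level of clustering that are valid with a fixed number of sub-clusters and cease to be conservative as that number grows.

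## 1 Introduction

Take the regression
$$Y_j=X_j\beta+U_j,\qquad j=1,\dots,q,$$
with independent, symmetric errors whose distributions are unknown and may all differ. If $\beta\in\mathbf R^d$ were known, the signs of the errors would be fair coin flips. This gives exact tests of hypotheses that specify all of $\beta$.

Most hypotheses impose only $\nu<d$ restrictions and leave $p=d-\nu$ coefficients free. Plugging in estimates of the free coefficients can cause over-rejection. The standard remedy is to reject only if every value of them is rejected. Cai (2021) does this to test the level of clustering with few clusters and sub-clusters. Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009) do the same, in the form of projection, for median regression.

The remedy is expensive. In Cai's baseline simulations, the 5% test rejects a true null at most 0.4% of the time. With ten coefficients, a 5% worst-case test of one of them has a rejection rate of about 0.002% in regular large samples. The reason is that a statistic minimized over $p$ coefficients is compared with the distribution it had before minimization. Subtracting $p$ degrees of freedom is normally justified by linearizing around a well-estimated nuisance parameter. With few or very heterogeneous observations, which is when worst-case tests are used, no linearization is available.

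We show that none is needed. Our main result, Theorem 1, states that if each score is multiplied by an independent half-normal weight, the minimized statistic $T$ satisfies
$$P(T^2>x)\le P(\chi^2_\nu>x)\qquad\text{for all }x.$$
The inequality holds in finite samples, for every design and every $p$, and it is attained. It allows each $Y_j$ to be a cluster with arbitrary internal dependence.

The remaining results describe the reach of the correction.

- For fixed $d$ and vanishing leverage, the weights can be dropped, still without any condition on the errors beyond symmetry (Theorem 2).
- In regular large samples the corrected test is exact, and its unweighted version gives up no local power (Theorem 3).
- On well-spread designs, the confidence intervals have root-$q$ length even if $p$ is any fixed fraction of $q$ below one (Theorem 4).
- The inequality fails in general if either symmetry or the weights are removed (Proposition 1).

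Section 2 presents the test and compares it with earlier work. Section 3 studies size and power. Section 4 treats the level of clustering, and Section 5 concludes. All proofs are in the appendices.

## 2 The Proposed Test

### 2.1 Model and Assumptions

There are $q$ units. Unit $j$ has outcomes $Y_j\in\mathbf R^{n_j}$ and an $n_j\times d$ matrix of regressors $X_j$. The stacked matrix $X$ is fixed and has rank $d$. We test
$$H_0:\ \beta\in B_0=\{b:\Gamma b=\theta\},$$
where $\Gamma$ is $\nu\times d$ with rank $\nu\ge1$.

**Assumption 1.** For every $g\in\{-1,1\}^q$, the vector $(g_1U_1,\dots,g_qU_q)$ has the same distribution as $(U_1,\dots,U_q)$.

This holds if the $U_j$ are independent and each is symmetric about zero. Scales, tails and dependence within a unit are unrestricted.

For each unit we fix a loss $\rho_j:\mathbf R^{n_j}\to[0,\infty)$ that is convex, even and 1-Lipschitz in the Euclidean norm $|\cdot|$. Examples are $|u|$ and $(1+|u|^2)^{1/2}$. The *sign case* is $n_j=1$ and $\rho_j(u)=|u|$. There the subdifferential $\partial\rho_j(u)$ is the sign of $u$, or the interval $[-1,1]$ if $u=0$.

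We write $\chi_\nu$ for the square root of a $\chi^2_\nu$ variable, and $\chi_{\nu,1-\alpha}$ for its $1-\alpha$ quantile.

### 2.2 Test Statistic and Critical Value

For weights $w\in[0,\infty)^q$, let $L_w(b)=\sum_jw_j\rho_j(Y_j-X_jb)$. The size of its standardized score is
$$S_w(b)=\min\Big\{\Big|(X'X)^{-1/2}\sum_{j}w_jX_j's_j\Big|\ :\ s_j\in\partial\rho_j(Y_j-X_jb)\Big\}.$$
The worst-case statistic is
$$T_w=\inf_{b\in B_0}S_w(b).$$
We use two choices of weights. *Half-normal weights* are $w_j=|Z_j|$, where the $Z_j$ are i.i.d. standard normal and independent of the data. *Unit weights* are $w_j=1$, for which we write $T_1$.

#### 2.2.1 Infeasible Test

Consider the sign case with errors that have no atom at zero. With half-normal weights, the variables $w_j\operatorname{sgn}(U_j)$ are i.i.d. standard normal. Hence $S_w(\beta)$ is distributed exactly as $\chi_d$. Since $T_w\le S_w(\beta)$ under $H_0$, rejecting when $T_w>\chi_{d,1-\alpha}$ controls size. This is the usual worst-case rule.

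#### 2.2.2 Feasible Test

We propose to reject when $T_w>\chi_{\nu,1-\alpha}$.

**Theorem 1.** *Suppose Assumption 1 and $H_0$ hold, and let the weights be half-normal. Then*
$$P(T_w>t)\le P(\chi_\nu>t)\qquad\text{for all }t\ge0 .$$

The idea is to combine the weight and the orientation of each error into one standard normal variable. Given the errors up to sign, $T_w$ is then a 1-Lipschitz function of a Gaussian vector. It vanishes wherever the weighted estimator of $\beta$ satisfies the $\nu$ restrictions. That estimator, centred at $\beta$, is an odd function of the Gaussian vector. The waist inequality says that a Gaussian vector is stochastically at least as close to the zero set of $\nu$ continuous odd functions as it is to a subspace of codimension $\nu$. The dimension of the nuisance parameter never enters.

**Remark 1.** The bound is attained. In the sign case, let $X=I_d$, let $H_0$ fix the first $\nu$ coefficients, and let the errors be nonzero. Then $T_w^2=\sum_{j\le\nu}w_j^2\sim\chi^2_\nu$.

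**Remark 2.** Inverting the test shows that
$$\mathcal C=\{\Gamma b:\ S_w(b)\le\chi_{\nu,1-\alpha}\}$$
contains $\Gamma\beta$ with probability at least $1-\alpha$. When $d$ is much larger than $\nu$, the set of $b$ being projected may almost never contain $\beta$. Its projection covers nonetheless.

**Remark 3.** For a decision that does not depend on random draws, reject when $P(T_w>\chi_{\nu,1-\alpha/2}\mid Y)\ge1/2$. Theorem 1 and Markov's inequality show that this test has level $\alpha$.

**Remark 4.** With a fixed number of large clusters, symmetry need only hold in the limit. Let $n=\sum_jn_j\to\infty$. Suppose that $X_j'X_j/n\to Q_j$ with $\sum_jQ_j$ nonsingular, and that the $X_j'U_j/\sqrt n$ converge jointly to independent centred normal vectors. Apply the test, with a fixed differentiable loss, to the $q$ equations
$$X_j'Y_j/\sqrt n=(X_j'X_j/n)\sqrt n\,\beta+X_j'U_j/\sqrt n .$$
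Under $H_0$, $T_w$ is an infimum of continuous functions of the design, errors and weights, so $\{T_w\ge t\}$ is closed. The portmanteau theorem and Theorem 1 give asymptotic level $\alpha$. The $Q_j$ may be singular and need not be proportional.

#### 2.2.3 Test without Weights

In the sign case, let $h=\max_jX_j(X'X)^{-1}X_j'$ be the largest leverage.

**Theorem 2.** *For every $d$ and $\delta>0$ there is $h_0>0$ with the following property. In the sign case, if $h\le h_0$ and Assumption 1 and $H_0$ hold, then*
$$P(T_1>t)\le P(\chi_\nu>t)+\delta\qquad\text{for all }t\ge 0.$$

The errors need not have densities, and the nuisance coefficients need not be estimated at any particular rate.

For a given design, let $c^*_\alpha$ be the smallest constant such that $P(T_1>c^*_\alpha)\le\alpha$ under $H_0$ for all errors satisfying Assumption 1. It is the maximum, over $a\in[0,\infty)^q$, of the $1-\alpha$ quantile of $T_1$ when $U_j=\varepsilon_ja_j$ and the $\varepsilon_j$ are i.i.d. uniform signs. Because $T_1\le|(X'X)^{-1/2}X'\varepsilon|$, it never exceeds the critical value of the usual worst-case rule. Corollary 1 below identifies its limit.

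### 2.3 Implementation

The procedure has three steps.

1. Choose the losses and draw the weights.
2. Minimize $S_w(b)$ over $b\in B_0$.
3. Reject if the minimum exceeds $\chi_{\nu,1-\alpha}$.

Step 2 is the search that a worst-case test already requires. In the sign case, $S_w$ is constant on each face of the arrangement of hyperplanes $\{Y_j=X_jb\}$ in $B_0$. For fixed $p$ there are $O(q^p)$ faces, and each requires one box-constrained least squares problem.

The search is not convex, and a local minimum does not justify rejection. For $n_j=1$ and $\rho(u)=(1+u^2)^{1/2}$, the following bound can replace it. Use coordinates in which $X'X=I$, let $\hat b$ minimize $L_w$, and let $m(R)$ be the smallest eigenvalue of
$$\sum_jw_j\,\rho''\big(|Y_j-X_j\hat b|+R|X_j|\big)X_j'X_j .$$
The Hessian of $L_w$ is at least $m(R)I$ within distance $R$ of $\hat b$. By convexity, $S_w(b)\ge m(R)\min(|b-\hat b|,R)$ for every $b$. So for any $R>0$, one may reject if
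$$m(R)\min\{\operatorname{dist}(\hat b,B_0),R\}>\chi_{\nu,1-\alpha}.$$
We do not claim a polynomial-time algorithm for $T_w$ itself when $p$ grows.

### 2.4 Comparison with Existing Tests

Cai (2021), Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009) use the null distribution of the statistic at the true parameter. The last two assume only a restriction on a conditional quantile. Proposition 1(b) shows that under a median restriction alone, almost none of their conservativeness can be removed by changing the critical value.

Degrees-of-freedom corrections are known under additional structure. Koenker and Bassett (1982) obtain the $\chi^2_\nu$ limit for sign-based score tests with i.i.d. errors and fixed $d$. Stock and Wright (2000) require strongly identified nuisance parameters. Guggenberger, Kleibergen, Mavroeidis and Chen (2012) remove that requirement in the homoskedastic linear IV model. The closest work in spirit is Andrews and Mikusheva (2016), who also view a minimized statistic as the distance from a Gaussian vector to a surface. Their improvement on projection rests on a curvature bound. Our surface is unknown and may have corners, and we use its central symmetry instead.

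Another approach removes the nuisance coefficients within disjoint blocks of the data. Examples are Ibragimov and Müller (2010), Canay, Romano and Shaikh (2017), Spector, Barber and Candès (2025) and Halkiewicz (2026). For scalar units with regressors in general position, each block needs more than $p$ units. A non-randomized two-sided 5% sign-change test needs six blocks, and hence $q\ge6(p+1)$. Theorem 1 needs no blocks. The wild bootstrap also avoids them, but its theory for a fixed number of clusters assumes homogeneous designs (Canay, Santos and Shaikh 2021).

Two ingredients are borrowed. Random weighting of a convex objective is a familiar resampling device (Jin, Ying and Wei 2001), although we use a single draw and for a different purpose. The waist inequality is due to Gromov (2003), and we use the version for odd maps in Akopyan and Karasev (2020). For $\nu=1$ it follows from the Gaussian isoperimetric inequality.

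## 3 Size and Power

### 3.1 Fixed Number of Coefficients

Consider the sign case along a sequence of designs with $d$ fixed and $h\to0$. Use coordinates in which $X'X=I$, and hold $\beta$, $\Gamma$ and $\theta$ fixed in them, so that alternatives are local.

**Theorem 3.** *Let the $U_j$ be independent, with symmetric densities $f_j$ that are uniformly bounded and equicontinuous at zero. Suppose $2\sum_jf_j(0)X_j'X_j\to H$, a positive definite matrix. Then $T_w^2$ converges in distribution to a noncentral $\chi^2_\nu$ with noncentrality*
$$\mu^2\,(\Gamma\beta-\theta)'(\Gamma H^{-2}\Gamma')^{-1}(\Gamma\beta-\theta),$$
*where $\mu^2=1$ for unit weights and $\mu^2=2/\pi$ for half-normal weights.*

Both tests are therefore asymptotically exact under such heteroskedasticity. The asymptotic variance of the least absolute deviations estimator is $H^{-2}$. So the unweighted test matches the Wald test based on that estimator with its true variance, and it does so without estimating any density. The weights lengthen intervals by the factor $\sqrt{\pi/2}\approx1.25$.

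**Corollary 1.** *If $d$ and $\nu$ are fixed and $h\to0$, then $c^*_\alpha\to\chi_{\nu,1-\alpha}$.*

Theorem 2 gives the upper bound, and Theorem 3 with i.i.d. normal errors gives the lower bound.

### 3.2 Many Nuisance Coefficients

Let $n_j=1$. Call $X$ *$(\eta,c)$-spread* if
$$\sum_{j\in J}(X_jv)^2\ge c|Xv|^2\qquad\text{for all }v\text{ and all }J\text{ with }|J|\ge(1-\eta)q .$$
For every $\kappa<1$ there are $\eta,c>0$ such that a standard Gaussian design with $d\le\kappa q$ is $(\eta,c)$-spread with probability tending to one (Appendix D).

**Theorem 4.** *Let $\rho_j(u)=(1+u^2)^{1/2}$, let the weights be half-normal, and let $X$ be $(\eta,c)$-spread with $\eta,c\in(0,1)$. There is $\eta_0=\eta_0(\eta,c)>0$, and for each $K$ a constant $C=C(\eta,c,K)$, with the following property. Suppose at most $\eta_0q$ of the $|U_j|$ exceed $K$. Then with probability at least $1-C/q$ over the weights, for all $t\le\sqrt q/C$,*
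$$S_w(b)\le t\ \text{ and }\ S_w(b')\le t\quad\Longrightarrow\quad|X(b-b')|\le Ct .$$

For one coefficient and large $q$, the diameter of $\mathcal C$ is thus at most $C\chi_{1,1-\alpha}\{\Gamma(X'X)^{-1}\Gamma'\}^{1/2}$. This is the order of the classical interval under i.i.d. normal errors.

The usual worst-case rule is much wider. In coordinates with $X'X=I$, the Hessian of $L_w$ is at most $(\max_jw_j)I$. Hence $\{S_w\le\chi_{d,1-\alpha}\}$ contains a ball whose radius is of order $\sqrt{d/\log q}$.

### 3.3 Necessity of the Conditions

**Proposition 1.** *Consider the sign case with $\nu=1$, under $H_0$.*

*(a) There is a sequence of designs with independent symmetric errors along which $T_1\to\infty$ in probability.*

*(b) For each $p\ge1$ there is a sequence of designs with independent errors satisfying $P(U_j>0)=P(U_j<0)=1/2$ along which, with half-normal weights,*
$$\liminf P(T_w>t)\ge P(\chi_p>t)\qquad\text{for all }t.$$

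By (a), no critical value that depends only on $\nu$ works for the unweighted statistic in all designs. By (b), a median restriction alone allows at most one of the $d=p+1$ degrees of freedom to be removed. Symmetry allows $p$ of them to be removed.

## 4 Application: The Level of Clustering

In the setting of Cai (2021), there are $r\ge2$ independent clusters. Cluster $k$ contains a set $\mathcal J_k$ of $q_k$ sub-clusters, and $q=\sum_kq_k$ is fixed while the sub-clusters grow. The null hypothesis is that the scores of different sub-clusters are uncorrelated.

Each sub-cluster supplies a scalar $R_j$: the coefficient from regressing the full-sample residual on the residualized regressor of interest, within that sub-cluster. All the $R_j$ are shifted by the same unobserved estimation error.

**Assumption 2.** Under the null, there are random variables $\lambda_n$ and constants $\sigma_{n,j}>0$ such that $\big((R_j-\lambda_n)/\sigma_{n,j}\big)_{j\le q}\to_dN(0,I_q)$.

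This is the expansion in Cai's Appendix A, provided the limiting variances of the scores and of the residualized regressor are positive in each sub-cluster. The ratios of the $\sigma_{n,j}$ are unrestricted.

Regress the $R_j$ on cluster indicators and test that the $r$ coefficients are equal. Then $d=r$ and $\nu=r-1$, and in the sign case
$$T_w^2=\min_\lambda\ \sum_{k=1}^r\frac1{q_k}\Big(\sum_{j\in\mathcal J_k}w_j\operatorname{sgn}(R_j-\lambda)\Big)^2 ,$$
where each $\operatorname{sgn}(0)$ is chosen in $[-1,1]$ to minimize the sum. This is a version of Cai's statistic in which the sign imbalances are squared rather than added in absolute value. It is computed by sorting the $R_j$ and passing through them once.

**Corollary 2.** *Under Assumption 2, for any fixed $r\ge 2$ and $q_1,\dots,q_r$,*
$$\limsup_nP(T_w>\chi_{r-1,1-\alpha})\le\alpha\qquad\text{and}\qquad\limsup_nP(T_1>c^*_\alpha)\le\alpha ,$$
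*where the weights in the first statement are half-normal.*

Here $c^*_\alpha$ is a maximum over the finitely many orderings of the magnitudes $a_j$. By Corollary 1, it tends to $\chi_{r-1,1-\alpha}$ as $\min_kq_k\to\infty$.

Under the conditions of Theorem 3, the null rejection rates of both tests then tend to $\alpha$. With the same statistic, the usual worst-case rule at the 5% level has limiting rejection rate 1.4% for $r=2$ and 2.3% for $r=4$. Theorem 3 also gives the power against cluster-level shocks of order $q^{-1/2}$, conditionally on the shocks.

The tests of Ibragimov and Müller (2016) and MacKinnon, Nielsen and Webb (2023) were derived for a growing number of sub-clusters. Corollary 2, like Cai's result, holds for a fixed number. Our tests are also like Cai's in being directed at positive correlation.

## 5 Conclusion

Under sign symmetry, a worst-case search over nuisance coefficients earns the full classical reduction in degrees of freedom. With half-normal weights this is a finite-sample inequality for every design. Without weights it holds uniformly over the errors once the dimension is fixed and leverage is small. Two problems remain open: an efficient algorithm for the search when $p$ is large, and a closed form for $c^*_\alpha$ when $q$ is small.

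# Appendices

The statistics are unchanged by an invertible linear reparametrization of $\beta$. In Appendices A–D we therefore take $X'X=I$. Then $S_w(b)=\operatorname{dist}(0,\partial L_w(b))$, and $X'$ has operator norm one. In Appendices A and B we also translate so that $\beta=0$. Under $H_0$ this gives $Y=U$ and $B_0=\ker\Gamma$.

The function $S_w(b)$ is jointly lower semicontinuous in $(b,Y,w)$, because the subdifferentials are bounded and have closed graphs. So $T_w$ is a decreasing limit of minima over compact sets, and is measurable.

## A Proof of Theorem 1

We use the following result. It is Theorem 4.2 of Akopyan and Karasev (2020), applied to the Gaussian measure.

**Waist inequality.** *Let $N>\nu$, let $f:\mathbf R^N\to\mathbf R^\nu$ be continuous and odd, and let $Z\sim N(0,I_N)$. Then for all $t>0$,*
$$P\{\operatorname{dist}(Z,f^{-1}(0))\le t\}\ge P(\chi_\nu\le t).$$

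**Lemma 1.** *Let $\Lambda:\mathbf R^d\times\mathbf R^N\to[0,\infty)$ be continuous, and convex in its first argument. Put $D(b,z)=\operatorname{dist}(0,\partial_b\Lambda(b,z))$. Suppose that*

*(i) $\Lambda(-b,-z)=\Lambda(b,z)$ for all $b,z$;*

*(ii) $z\mapsto D(b,z)$ is 1-Lipschitz for every $b$.*

*Then $\tau(z)=\inf_{b\in\ker\Gamma}D(b,z)$ satisfies $P(\tau(Z)\le t)\ge P(\chi_\nu\le t)$ for all $t\ge 0$.*

*Proof.* We may assume $t>0$. By adding coordinates on which $\Lambda$ does not depend, we may also assume $N>\nu$. By (ii), $\tau$ is 1-Lipschitz.

For $\epsilon>0$, let $b_\epsilon(z)$ be the unique minimizer of $\Lambda(b,z)+\epsilon|b|^2/2$. Comparing with $b=0$ gives
$$\epsilon|b_\epsilon(z)|^2\le2\Lambda(0,z).$$
Thus $b_\epsilon$ is locally bounded. If $z_i\to z$, every limit point of $b_\epsilon(z_i)$ is a minimizer at $z$, by continuity of $\Lambda$. Uniqueness then shows that $b_\epsilon$ is continuous. Uniqueness and (i) show that it is odd.

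The first-order condition is $-\epsilon b_\epsilon(z)\in\partial_b\Lambda(b_\epsilon(z),z)$. Hence
$$D(b_\epsilon(z),z)\le\epsilon|b_\epsilon(z)|\le\sqrt{2\epsilon\Lambda(0,z)} .$$

Let $f=\Gamma b_\epsilon$, which is continuous and odd. If $f(z')=0$, then $b_\epsilon(z')\in\ker\Gamma$, so $\tau(z')\le\sqrt{2\epsilon\Lambda(0,z')}$. Put $M(z)=\max_{|z'-z|\le t}\Lambda(0,z')$, which is finite and does not depend on $\epsilon$. Every $z$ within distance $t$ of $f^{-1}(0)$ satisfies $\tau(z)\le t+\sqrt{2\epsilon M(z)}$. The waist inequality gives
$$P\big\{\tau(Z)\le t+\sqrt{2\epsilon M(Z)}\big\}\ge P(\chi_\nu\le t).$$
As $\epsilon\downarrow0$, these events decrease to $\{\tau(Z)\le t\}$. ∎

*Proof of Theorem 1.* Let $Z\sim N(0,I_q)$ be independent of $U$. The signs of $Z$ are independent of its absolute values. By Assumption 1, $(U_j,w_j)_j$ has the same distribution as $(\operatorname{sgn}(Z_j)U_j,|Z_j|)_j$. Condition on $U$ and define
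$$\Lambda(b,z)=\sum_j|z_j|\,\rho_j\big(\operatorname{sgn}(z_j)U_j-X_jb\big).$$
It suffices to show that Lemma 1 applies, since $T_w$ has the same unconditional distribution as $\tau(Z)$.

The function $\Lambda$ is nonnegative and convex in $b$. It is continuous, because the $j$th term tends to zero as $z_j\to0$, locally uniformly in $b$. Condition (i) holds because each $\rho_j$ is even.

For (ii), note that
$$\partial_b\Lambda(b,z)=\Big\{-\sum_j|z_j|X_j's_j\ :\ s_j\in\partial\rho_j\big(\operatorname{sgn}(z_j)U_j-X_jb\big)\Big\},$$
and that every subgradient $s_j$ has norm at most one. Fix $b,z,z'$, and take $(s_j)$ attaining $D(b,z)$. We choose subgradients $\tilde s_j$ at $z'$ as follows.

- If $z_jz_j'>0$, the residual is the same at $z$ and $z'$, and we take $\tilde s_j=s_j$.
- Otherwise we take any subgradient. In this case $|z_j|+|z_j'|=|z_j-z_j'|$.

In both cases $\big||z_j|s_j-|z_j'|\tilde s_j\big|\le|z_j-z_j'|$. Since $X'$ has norm one, $D(b,z')\le D(b,z)+|z-z'|$. Exchanging $z$ and $z'$ gives (ii). ∎

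## B Proof of Theorem 2

Write $x_j=X_j'\in\mathbf R^d$, so that $\sum_j|x_j|^2=d$ and $|x_j|^2\le h$. Conditioning on $a_j=|U_j|$, we may assume $U_j=\varepsilon_ja_j$, with $a$ fixed and $\varepsilon$ uniform on $\{-1,1\}^q$.

**Step 1: removing ties.** For a face $\Phi$ of the cube $[-1,1]^q$, let $N_\Phi$ be the set of $u$ at which the subdifferential of the $\ell_1$ norm contains $\Phi$. As a function of the data $y$,
$$T_1(y)=\min\{\operatorname{dist}(0,X'\Phi):\ y\in XB_0+N_\Phi\}.$$
The sets $XB_0+N_\Phi$ are polyhedral, hence closed, and there are finitely many of them. So $T_1(y')\ge T_1(y)$ for all $y'$ close enough to $y$.

There are finitely many $\varepsilon$, so a small enough perturbation of $a$ does not lower $T_1$ for any of them. We may therefore assume that all $a_j>0$, and that no $b$ satisfies $|x_j'b|=a_j$ for more than $d$ indices. The latter condition excludes only finitely many proper subspaces of vectors $a$.

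**Step 2: fractional signs.** For $y\in[-1,1]^q$, define
$$\Lambda_0(b,y)=\sum_j\Big(\frac{1+y_j}2\,|a_j-x_j'b|+\frac{1-y_j}2\,|a_j+x_j'b|\Big),$$
and let $D_0(b,y)=\operatorname{dist}(0,\partial_b\Lambda_0(b,y))$. Then $T_1=\inf_{b\in B_0}D_0(b,\varepsilon)$ and $\Lambda_0(-b,-y)=\Lambda_0(b,y)$.

As a function of $u=x_j'b$, the $j$th term has derivative $-y_j$ for $|u|<a_j$, and $\operatorname{sgn}u$ for $|u|>a_j$. At $|u|=a_j$ its subdifferential is the interval between these two values. It follows that $D_0(b,\cdot)$ is 1-Lipschitz.

Let $I(b)=\{j:|x_j'b|<a_j\}$. Let $A(b)$ be the $d\times q$ matrix with columns $x_j\mathbf 1\{j\in I(b)\}$, and let $m(b)=\sum_{j\notin I(b)}x_j\operatorname{sgn}(x_j'b)$. By Step 1,
$$\big|D_0(b,y)-|A(b)y-m(b)|\big|\le2d\sqrt h. \tag{1}$$

**Step 3: a finite net.** Define a pseudometric by $\varrho(b,b')^2=\sum_{j\in I(b)\triangle I(b')}|x_j|^2$. The sets $I(b)$ are cut out of the points $(x_j,a_j)\in\mathbf R^{d+1}$ by intersections of two half-spaces. They form a VC class whose index is bounded in terms of $d$. By Theorem 2.6.4 of van der Vaart and Wellner (1996), the $s$-covering numbers for $\varrho$ are bounded by a polynomial in $1/s$ that depends only on $d$.

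Let $\xi\in\mathbf R^q$ satisfy $Ee^{v'\xi}\le e^{|v|^2/2}$ for all $v$. Each coordinate of $A(b)\xi$ is then a sub-Gaussian process for $\varrho$. Put
$$\Delta_s(\xi)=\sup_{\varrho(b,b')\le s}|A(b)\xi-A(b')\xi| .$$
The entropy bound (ibid., Corollary 2.2.8) gives
$$E\Delta_s(\xi)\le\omega(s), \tag{2}$$
where $\omega$ depends only on $d$ and $\omega(s)\to0$ as $s\to0$.

**Step 4: Gaussian coupling.** Suppose the theorem fails for some $d$ and $\delta$. Then it fails along a sequence of designs, magnitudes and thresholds with $h\to0$ and $\nu$ fixed.

Fix $s>0$. Take an $s$-net $b_1,\dots,b_N$, where $N$ depends only on $s$ and $d$. Stack $A(b_1),\dots,A(b_N)$ into an $Nd\times q$ matrix $M$. Its columns have norm at most $\sqrt{Nh}$, and its operator norm is at most $\sqrt N$. Pass to a subsequence along which $MM'\to\Sigma$, and define
$$F=M'(MM'+\sqrt h\,I)^{-1/2}.$$
Then $F$ has operator norm at most one, and its rows have norm at most $\sqrt N h^{1/4}$.

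Let $y(z)$ be $Fz$ with each coordinate truncated to $[-1,1]$. This map is odd and 1-Lipschitz, so Lemma 1 applies to $\Lambda_0(b,y(z))$. With $Z\sim N(0,I_{Nd})$, the variable $\tilde T=\inf_{b\in B_0}D_0(b,y(Z))$ is therefore stochastically no larger than $\chi_\nu$. The bound on the rows of $F$ shows that $y(Z)=FZ$ with probability tending to one.

By the Lindeberg theorem, $M\varepsilon\to_dN(0,\Sigma)$. The covariance of $MFZ$ differs from $MM'$ by at most $\sqrt h$ in operator norm, so $MFZ$ has the same limit. We can thus construct $\varepsilon$ and $Z$ on one probability space so that $|M\varepsilon-MFZ|\to0$ in probability. On the event $y(Z)=FZ$, inequality (1) gives
$$|T_1-\tilde T|\le4d\sqrt h+|M\varepsilon-MFZ|+\Delta_s(\varepsilon)+\Delta_s(FZ).$$

Inequality (2) applies to both $\varepsilon$ and $FZ$. By Markov's inequality, along the subsequence,
$$\limsup\ \sup_t\{P(T_1>t)-P(\chi_\nu>t)\}\le2\sqrt{\omega(s)}+\sup_tP\big(t-2\sqrt{\omega(s)}<\chi_\nu\le t\big).$$
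The right side is below $\delta$ if $s$ is chosen small enough, a contradiction. ∎

## C Proof of Theorem 3

We follow the convexity argument of Pollard (1991) and Knight (1998). For both choices of weights, $Ew_j=\mu$ and $Ew_j^2=1$. Let $\zeta=\sum_jw_jX_j'\operatorname{sgn}U_j$. By the Lindeberg theorem, $\zeta\to_dN(0,I_d)$. Write
$$L_w(\beta+v)-L_w(\beta)=-v'\zeta+V(v),\qquad V(v)=\sum_jw_jr_j(v),$$
where
$$r_j(v)=2\int_0^{X_jv}\big(\mathbf 1\{U_j\le s\}-\mathbf 1\{U_j\le0\}\big)\,ds .$$

The function $V$ is convex, with $V(0)=0$. Equicontinuity of the densities gives $EV(v)\to\mu v'Hv/2$. Since $0\le r_j(v)\le2\sqrt h|v|$,
$$\operatorname{Var}V(v)\le2\sqrt h|v|\sum_jEr_j(v)\to0 .$$
So $V(v)\to\mu v'Hv/2$ in probability for each $v$.

Every subsequence has a further subsequence along which this convergence holds almost surely on a countable dense set. By Theorems 10.8 and 24.5 of Rockafellar (1970), $V$ and its subgradients therefore converge to $\mu v'Hv/2$ and $\mu Hv$, uniformly on compact sets and in probability.

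For $|v|\ge R$, convexity shows that every subgradient of $V$ at $v$ has norm at least $V(v)/|v|\ge\min_{|u|=R}V(u)/R$. This lower bound converges to $\mu\lambda_{\min}(H)R/2$. As $\zeta$ is tight, the infimum defining $T_w$ may be restricted to a large fixed ball, except on an event of arbitrarily small probability. Hence
$$T_w=\min_{b\in B_0}|\zeta-\mu H(b-\beta)|+o_p(1).$$
The minimum is the distance from $\zeta+\mu H\beta$ to the affine space $\{y:\Gamma H^{-1}y=\mu\theta\}$. Its square has the stated limit. ∎

## D Proof of Theorem 4

Choose $w_0>0$ with $P(w_j<w_0)=\eta/8$. Put $\gamma=w_0\sqrt{c\eta/2}$ and $\eta_0=\min(\eta/4,\gamma^2/32)$. Let $O=\{j:|U_j|>K\}$. By Chebyshev's inequality, the following hold with probability $1-O(1/q)$:
$$\#\{j:w_j<w_0\}\le\eta q/4,\qquad\sum_jw_j\le q,\qquad\sum_{j\in O}w_j^2\le2\eta_0q .$$
We work on this event. The set $J=\{j\notin O:w_j\ge w_0\}$ has at least $(1-\eta/2)q$ elements.

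**Step 1: an $\ell_1$ bound.** For $v\neq0$, let $\sigma=\sum_{j\in J}|X_jv|$, which is positive by the spread condition. Fewer than $\eta q/2$ of its terms exceed $2\sigma/(\eta q)$. Applying the spread condition to the remaining indices in $J$ gives $c|v|^2\le2\sigma^2/(\eta q)$. Thus
$$w_0\sum_{j\in J}|X_jv|\ge\gamma\sqrt q\,|v| .$$

**Step 2: localization.** Let $t\le\gamma\sqrt q/4$, and suppose $S_w(\beta+v)\le t$. For $j\notin O$ we have $\rho(U_j-u)-\rho(U_j)\ge|u|-2K-1$. For $j\in O$ the difference is at least $-|u|$. Convexity, Step 1 and the Cauchy–Schwarz inequality give
$$t|v|\ge L_w(\beta+v)-L_w(\beta)\ge\gamma\sqrt q\,|v|-(2K+1)q-\sqrt{2\eta_0q}\,|v| .$$
Since $\sqrt{2\eta_0}\le\gamma/4$, it follows that $|v|\le R\sqrt q$, where $R=2(2K+1)/\gamma$.

**Step 3: curvature.** Let $b=\beta+v$ and $b'=\beta+v'$ both satisfy $S_w\le t$, and put $K'=2R/\sqrt\eta$. At most $\eta q/2$ indices have $|X_jv|>K'$ or $|X_jv'|>K'$. So for at least $(1-\eta)q$ indices in $J$, both residuals lie in $[-K-K',K+K']$.

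On that interval $\rho''\ge\rho_0:=\{1+(K+K')^2\}^{-3/2}$. The other indices contribute nonnegative terms to the inner product below, because $\rho'$ is increasing. Hence
$$2t|b-b'|\ge(b-b')'\{\nabla L_w(b)-\nabla L_w(b')\}\ge w_0\rho_0c\,|b-b'|^2 .$$
This gives $|b-b'|\le2t/(w_0\rho_0c)$, as required. ∎

**Gaussian designs are spread.** The singular values of an $N\times d$ standard Gaussian matrix with $N\ge d$ lie in $[\sqrt N-\sqrt d-s,\ \sqrt N+\sqrt d+s]$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

Let $s_0=(1-\sqrt\kappa)/3$. Choose $\eta<1/2$ so small that $\sqrt{1-\eta}\ge1-s_0$ and the binary entropy of $\eta$, in natural logarithms, is below $s_0^2/2$. Take $s=s_0\sqrt q$ and apply a union bound over sets of $\lceil(1-\eta)q\rceil$ rows. With probability tending to one, each such submatrix has smallest singular value at least $s_0\sqrt q$, and $X$ has norm at most $3\sqrt q$. So we may take $c=s_0^2/9$.

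## E Proof of Proposition 1

In both examples there are $p$ groups. Group $\ell$ has its own nuisance regressor $W_\ell$, which is zero outside the group and has coefficient $\lambda_\ell$. The regressor $z$ is under test, and all true coefficients are zero.

For a vector of signs $s$, let $v=(w_js_j)_j$. The standardized score has the same norm as the projection of $v$ on the columns of $X$. Its square is therefore at least
$$\max\Big\{\sum_\ell\frac{(W_\ell'v)^2}{|W_\ell|^2},\ \frac{(z'v)^2}{|z|^2}\Big\}. \tag{3}$$

**(a)** Each group has three *anchors*, with $W_\ell=1$, $z=0$ and errors that are independent uniform signs. It also has $p$ *satellites*, with $W_\ell=1/(2p)$, $z=1$ and errors equal to zero. Let $\sigma_\ell$ be the majority sign of the anchors' errors. Take $\lambda$ and $s$ attaining $T_1$.

Suppose $\sigma_\ell\lambda_\ell\le0$. Then at least two anchors have sign $\sigma_\ell$, so the anchors contribute at least 1 to $\sigma_\ell W_\ell's$. The satellites contribute at most $1/2$ in absolute value. Since $|W_\ell|^2\le4$, the group adds at least $1/16$ to the first expression in (3). So there are at most $16T_1^2$ such groups.

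In every other group, all satellites have sign $-\sigma_\ell$. Since $|z|=p$, the second expression in (3) gives
$$T_1\ge\Big|\sum_\ell\sigma_\ell\Big|-32T_1^2 .$$
The $\sigma_\ell$ are i.i.d. uniform signs, so $T_1\to\infty$ in probability as $p\to\infty$.

**(b)** Fix $p$, let $m\to\infty$, and put $\delta=m^{-2}$. Each group has one anchor, with $W_\ell=1$, $z=0$ and a uniform sign as its error. It also has $2m$ satellites with $z=1$. Half of them have $W_\ell=\delta$ and half have $W_\ell=-\delta$. Their errors equal $\delta/2$ or $-2\delta$, with equal probability.

The satellites in a group fall into four classes according to regressor and error. Each class has total weight $\mu m/2+O_p(\sqrt m)$, where $\mu=\sqrt{2/\pi}$. Their residuals, divided by $\delta$, are
$$\tfrac12-\lambda_\ell,\qquad-2-\lambda_\ell,\qquad\tfrac12+\lambda_\ell,\qquad-2+\lambda_\ell .$$
For every $\lambda_\ell$, at least two of these are strictly negative. For $|\lambda_\ell|=1$, three are. So each group contributes at most $O_p(\sqrt m)$ to $z'v$, uniformly in $\lambda_\ell$, and at most $-\mu m+O_p(\sqrt m)$ if $|\lambda_\ell|=1$.

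If some $|\lambda_\ell|=1$, the second expression in (3) therefore diverges, uniformly over such $\lambda$, because $|z|^2=2mp$. Otherwise every anchor has a nonzero residual. The satellites change $W_\ell'v$ by only $O_p(1/m)$, and $|W_\ell|\to1$. So the first expression in (3) is at least the sum of the $p$ squared anchor weights, less a term that is $o_p(1)$ uniformly in $\lambda$. That sum is distributed as $\chi^2_p$. ∎

## F Proof of Corollary 2

Given the weights, the statistic depends on $(R_j)$ only through their ordering. This is also the ordering of $e_j=R_j-\lambda_n$.

By Assumption 2 and the Skorokhod representation, we may suppose that $e_j/\sigma_{n,j}=Z_j+o_p(1)$ with $Z\sim N(0,I_q)$, independent of the weights. Put $e^\circ_j=\sigma_{n,j}Z_j$. For $i\ne j$,
$$\frac{e_i-e_j}{(\sigma_{n,i}^2+\sigma_{n,j}^2)^{1/2}}=\frac{e^\circ_i-e^\circ_j}{(\sigma_{n,i}^2+\sigma_{n,j}^2)^{1/2}}+o_p(1),$$
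and the first term on the right is standard normal for every $n$. Hence $e$ and $e^\circ$ have the same ordering with probability tending to one.

The vector $e^\circ$ satisfies Assumption 1 for every $n$. The two claims now follow from Theorem 1 and from the definition of $c^*_\alpha$. ∎
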